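# Limits of Local Restart Tests in Fast Gradient Methods

Claude

*Autonomous unpublished manuscript*

***Abstract*— Fast gradient methods are often restarted by a test on the last few iterates. We prove a lower bound for all such tests that are deterministic, semialgebraic, and invariant under rigid motions, scaling, and shifts of the objective. If such a test preserves the $O(1/k^2)$ rate on smooth convex functions, uniformly in the dimension, then its worst-case linear rate on strongly convex functions with condition number $\kappa$ is no better than $1-O(1/\kappa)$, the order of the plain gradient method. Whether or not it preserves that rate, the test misses the complexity $\sqrt\kappa$ by a power of $\kappa$ on functions with quadratic growth. Both obstructions disappear if the test knows the optimal value.**

## I. Introduction

Nesterov's fast gradient method [12] and its proximal version [5] converge as $O(1/k^2)$ on convex problems, but their momentum causes oscillations when high accuracy is sought. O'Donoghue and Candès [13] proposed to discard the momentum when the function value increases, or when the step makes an acute angle with the gradient. Su, Boyd, and Candès [15] use a decrease in speed instead. The hope is that a cheap test of this kind keeps the $O(1/k^2)$ rate and also gives the accelerated linear rate $1-\Theta(1/\sqrt\kappa)$, without knowledge of the condition number $\kappa$.

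Giselsson and Boyd [7] studied a restart that leaves the momentum parameter unchanged. Their $O(1/k^2)$ bound holds for any test, but its constant gains one term per restart. The sign of that term depends on the unknown solution, so they consider three computable tests that are meant to make it negative. Moursi, Pavlovic, and Vavasis [10] proved a uniform $O(1/k^2)$ bound for a gradient test in one dimension, and asked for a suitable test in higher dimensions.

The negative results that we know of concern particular tests. Hinder and Lubin [9] give a function on which the heuristic of [13] performs poorly in experiments. Bao, Chen, Li, and Sun [4] construct strongly convex functions on which the gradient test never holds. These examples leave room for a better test. Accelerated linear rates have been proved for schemes that store information from earlier restarts [1], [2], [9].

In this paper, we show that no test on the last few iterates achieves both goals. The test may combine a fixed number of recent iterates, gradients, and function value differences with the momentum parameter, in any scale-invariant semialgebraic way. If it keeps the $O(1/k^2)$ rate, then for every large $\kappa$ there is a strongly convex function on which it eventually stops restarting, and on which the error decays no faster than $k^{-3}e^{-Ck/\kappa}$. We also show that each such test needs $\kappa^{1/2+\delta}$ iterations on some functions with quadratic growth, where $\delta>0$ depends on the test.

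The proof compares two situations. In one, the iterates spiral slowly towards the solution, and a restart is needed. In the other, they graze a wall on the way to a distant solution, and a restart is harmful. Every short piece of the spiral can be reproduced exactly, up to scale, in the second situation.

### A. Notation

We use the Euclidean inner product and norm on $\mathbf R^n$. A minimizer of $f$ is denoted by $x^\star$, and $f^\star=f(x^\star)$.

*Definition 1:* A function $f$ is *1-smooth* if it is convex and $\nabla f$ is 1-Lipschitz. It is *$\mu$-strongly convex* if $f-\frac\mu2\|\cdot\|^2$ is convex.

*Definition 2:* A function $f$ has *quadratic growth with constant $\kappa$* if $f(x)-f^\star\ge\frac1{2\kappa}\operatorname{dist}(x,\operatorname{argmin}f)^2$ for all $x$.

For a proper, closed, convex $h$, the Moreau envelope is
$$\operatorname{env}h(x)=\min_p\{h(p)+\tfrac12\|p-x\|^2\},$$
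and the minimizing $p$ is $\operatorname{prox}_h(x)$. The envelope is 1-smooth, has gradient $x-\operatorname{prox}_h(x)$, and has the same minimizers and minimum as $h$. If $h$ is $\mu$-strongly convex, then $\operatorname{env}h$ is $\mu/(1+\mu)$-strongly convex.

## II. Fast gradient method with local restart tests

We consider unconstrained minimization of a 1-smooth function $f$. This is a special case of the composite problem in [7], so the lower bounds also apply there. Let $\theta_{-1}=\theta_0=1$, and define $\theta_{k+1}>0$ and $\beta_k$ for $k\ge0$ by
$$\frac{1-\theta_{k+1}}{\theta_{k+1}^2}=\frac1{\theta_k^2},\qquad\beta_k=\theta_k(\theta_{k-1}^{-1}-1).\tag{1}$$
The method [7, Algorithm 2] then reads as follows.

> *Algorithm 1:* **Fast gradient method with restart**
>
> Set $x^{-1}=x^0$. For $k\ge0$:
> - $y^k=x^k+\beta_k(x^k-x^{k-1})$
> - $x^{k+1}=y^k-\nabla f(y^k)$
> - if the restart test holds, reject these two points and set $y^k=x^k$, $x^{k+1}=y^k-\nabla f(y^k)$

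Fix $m\ge1$. The *window* at iteration $k$ consists of $x^{k-m},\dots,x^{k+1}$ and $y^{k-m},\dots,y^k$, as they stand when the test is made. Points with negative index equal $x^0$. Let $D_k$ be the list of all differences $f(\xi)-f(x^k)$ and all inner products among the vectors $\xi-x^k$ and $\nabla f(\xi)$, where $\xi$ ranges over the window.

*Definition 3:* A *local test* with memory $m$ is a semialgebraic set $\mathcal S$ of pairs $(\theta,D)$ such that $(\theta,D)\in\mathcal S$ implies $(\theta,sD)\in\mathcal S$ for all $s>0$. The test holds at iteration $k$ if $(\theta_k,D_k)\in\mathcal S$.

A set is semialgebraic if it is a finite Boolean combination of polynomial inequalities. The definition thus covers every scale-invariant rule that is evaluated from $(\theta_k,D_k)$ by a bounded number of arithmetic operations, roots, and comparisons. Through $\theta_k$, the rule may depend on the iteration number.

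Both theorems follow from the next result, which is proved in Section III.

*Proposition 1:* For every local test there is an integer $P\ge60$ with the following property. Let $M\ge5$ be an integer, let $\varepsilon=M^{-P}$, and let $T\ge\varepsilon^{-P}$ be an integer. Then there is a 1-smooth $f$ on $\mathbf R^{2M+1}$, with a unique minimizer $x^\star\neq0$, such that Algorithm 1 with $x^0=0$ satisfies a) or b).

a) The function has quadratic growth with constant $11MT^2$, and $\|x^\star\|\le4MT^2$. For some $N\in[MT,(M+2)T]$,
$$f(x^N)-f^\star\ge\tfrac12MT^2\ge\tfrac18\big(f(x^0)-f^\star\big).$$

b) The function is $\varepsilon^{30}/(2T^2)$-strongly convex. For all $k\ge(M+2)T$, the test does not hold and
$$f(x^k)-f^\star\ge\varepsilon^{11}(T/k)^3e^{-k/(\varepsilon^{10}T^2)}\big(f(x^0)-f^\star\big).$$

*Theorem 1:* Suppose that Algorithm 1 with a local test satisfies
$$f(x^k)-f^\star\le C_0\|x^0-x^\star\|^2/k^2,\qquad k\ge1,\tag{2}$$
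with one constant $C_0$, for every dimension, every 1-smooth $f$ with a minimizer, and every $x^0$. Then there are a dimension $n$ and constants $c,C>0$ with the following property. For every $\kappa\ge C$ there are a 1-smooth, $1/\kappa$-strongly convex $f$ on $\mathbf R^n$ and a point $x^0\ne x^\star$ such that, for all $k\ge C\sqrt\kappa$, the test does not hold and
$$f(x^k)-f^\star\ge c\,(\sqrt\kappa/k)^3e^{-Ck/\kappa}\big(f(x^0)-f^\star\big).$$

*Proof.* Alternative a) gives
$$f(x^N)-f^\star\ge\frac M{32}\cdot\frac{\|x^0-x^\star\|^2}{N^2}.\tag{3}$$
Fix an integer $M>\max(5,32C_0)$. Then b) holds for all large $T$. Take $T=\lfloor(\varepsilon^{30}\kappa/2)^{1/2}\rfloor$. □

Giving up (2) does not make the accelerated linear rate attainable under quadratic growth.

*Theorem 2:* For every local test there is a $\delta>0$ with the following property. For arbitrarily large $\kappa$ there are a 1-smooth $f$ with quadratic growth constant $\kappa$, a nonoptimal $x^0$, and an $N\ge\kappa^{1/2+\delta}$ such that Algorithm 1 gives
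$$f(x^N)-f^\star\ge\kappa^{-2}\big(f(x^0)-f^\star\big).$$
The dimension may depend on $\kappa$.

*Proof.* Take $T=\varepsilon^{-P}=M^{P^2}$ and let $M\to\infty$. In alternative a), $\kappa=11M^{2P^2+1}$ and $N\ge M^{P^2+1}$. In alternative b), $\kappa=2\varepsilon^{-30}T^2\in[T^2,2T^{5/2}]$. At $N=\varepsilon^{10}T^2\ge T^{11/6}$, the relative error is then at least $T^{-3}\ge\kappa^{-2}$. □

*Remark 1:* The order $1/\kappa$ in the exponent of Theorem 1 is that of the plain gradient method. The fast gradient method without restart also attains it when the step size is halved [3, Theorem 1].

*Remark 2:* Let $z^k=x^{k-1}+\theta_{k-1}^{-1}(x^k-x^{k-1})$. The aim in [7, Section III] is a test that holds only if $\|x^\star-x^k\|<\|x^\star-z^k\|$. By [7, Theorem 1], such a test satisfies (2) with $C_0=2$. Every local test that meets this aim is therefore subject to Theorem 1.

*Remark 3:* Our construction is a resisting oracle [11], smoothed by infimal convolution as in [8]. The closest earlier construction is that of [4], where the iterates are steered onto a spiral of an isotropic quadratic, along which one inner product keeps its sign. We use such a spiral too, but we cannot rely on any sign. Instead we show that a restart on the spiral, or on the way into it, can be turned into a violation of (2).

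## III. Worst-case functions

### A. Preliminaries

Fix a local test with memory $m$, let $M,\varepsilon,T$ be as in Proposition 1, and put $\eta=\sqrt\varepsilon$.

In this section, $O(X)$ denotes a real, complex, or vector quantity of size at most $M^CX$, and $\Omega(X)$ denotes a number that is at least $M^{-C}X$. The exponent $C$ depends only on $m$. We choose $P$ last, so every $O(\eta)$ term is as small as needed.

The numbers $t_k=1/\theta_k$ satisfy $t_k^2-t_k=t_{k-1}^2$ for $k\ge1$. Their increments decrease and lie in $(\frac12,1)$. Moreover $1-\beta_k=(1+t_k-t_{k-1})/t_k$, and $\beta_k=t_{k-2}^2/(t_{k-1}t_k)$ for $k\ge2$. Hence $\beta_k\in[0,1)$ is nondecreasing, and
$$\frac1{k+1}\le\theta_k\le\frac2{k+2},\qquad1-\beta_k\le\frac4{k+2},\qquad\frac{K^3}{8k^3}\le\prod_{i=K}^{k-1}\beta_i\le\frac{8K^3}{k^3},\tag{4}$$
where the last bounds hold for $2\le K\le k$. By induction,
$$b_{k'+1}\ge1\ \text{ and }\ b_{k+1}\ge\beta_kb_k+1\ \ (k>k')\quad\Longrightarrow\quad b_k\ge(k-k')/5.\tag{5}$$

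We construct $f=\operatorname{env}h$, so that $x^{k+1}=\operatorname{prox}_h(y^k)$. Write $v^k=x^k-x^{k-1}$.

*Lemma 1:* Let $h\le h'$ be proper, closed, and convex, with equality at $\operatorname{prox}_h(x)$. Then the two envelopes have the same value and gradient at $x$.

*Proof.* The point $\operatorname{prox}_h(x)$ also minimizes $h'+\frac12\|\cdot-x\|^2$, with the same value. □

The *contact points* of a run are the points $x^k$ computed so far, including $x^0$ and the rejected ones, together with their images under $\operatorname{prox}_h$. By Lemma 1, we may raise $h$ without changing the past of the run, provided that its values at the contact points are kept.

### B. Walls and floors

Decompose $\mathbf R^{2M+1}$ orthogonally into the span of a unit vector $e_0$ and planes $E_1,\dots,E_M$. Let $U_j=\mathbf Re_0+E_1+\dots+E_j$, and let $\mu$ be either $0$ or $\varepsilon^{30}/T^2$.

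The function $h$ is $\frac\mu2\|x\|^2$ plus a maximum of affine pieces, whose gradients we call *slopes*. Initially the only piece is $\ell_0(x)=-\langle e_0,x\rangle$. Later the pieces are those of $j$ *walls*, defined below, and the *floors*
$$\ell_i(x)=c_i-\langle d_i,x\rangle,\qquad d_i=(1-i\eta)e_0-\eta(\nu_1+\dots+\nu_i),\qquad0\le i\le j.$$
Here $\nu_i\in E_i$ is a unit vector supplied by wall $i$. All slopes and contact points then lie in $U_j$.

*Definition 4:* Suppose that $x^K$ has been accepted, and put $V=v^K$ and $o=x^K+V/2$. A *wall* is a function $W$, equal to $\frac\mu2\|x\|^2$ plus a maximum of finitely many affine pieces, together with a number of steps, such that the following conditions hold.

- **W1:** $W\le h$ at all existing contact points.
- **W2:** If the iteration is continued on $\operatorname{env}W$ without restart for that number of steps, each step is $V+O(\varepsilon T)$. Each new contact point $p$ satisfies $W(p)\ge h(p)$, $p-o=O(\varepsilon^2T^2)$, and $W(p)-h(o)=O(\varepsilon^2T^2)$.
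- **W3:** There is a unit vector $\nu_{j+1}\in E_{j+1}$ such that every slope $G$ of $W$ lies in $U_{j+1}$ and satisfies $\Omega(1/\varepsilon)\le\|G\|\le O(\varepsilon T)$ and $\langle G,\nu_{j+1}\rangle\ge\|G\|/3$. The projection of $G$ onto $U_j$ is $O(\varepsilon\|G\|)$.

To *insert* a wall is to replace $h$ by $\max(h,W)$. By Lemma 1, applied to both $h$ and $W$, the past is unchanged, and the algorithm follows the steps in W2 until the test holds.

The construction proceeds in *stages*. A stage starts at $k'=0$ or at an iteration $k'$ where the test holds. While $k'<MT$, we choose $K\in[k'+T,k'+2T]$ and do the following.

1. If the test holds at an iteration in $(k',K)$, a new stage starts there, with $h$ unchanged.
2. Otherwise we insert a wall before iteration $K$. Its last step is taken no later than iteration $k'+2T$.
3. If the test holds during these steps, we add the floor $\ell_{j+1}$, with the largest $c_{j+1}$ that leaves $h$ unchanged at the contact points. A new stage then starts.

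The construction stops when a stage starts at some $N\ge MT$, or when a wall is passed without restart. At most $M$ walls are used. Walls are supplied in Sections III-C and III-D.

*Lemma 2:* Whenever step 2 is reached, $T/6\le\|V\|\le3T$, and every contact point $p$ satisfies
$$\langle V,p-o\rangle\le0,\qquad h(p)\ge h(o)+\tfrac12\|p-o\|.\tag{6}$$
Let $\hat V=V/\|V\|$. If $x\in o+\mathbf RV+E_{j+1}$, $\langle\hat V,x-o\rangle\ge0.9\|x-o\|$, and $\|x\|\le\varepsilon^{-5}T^2$, then
$$h(x)\le h(o)-\tfrac12\|x-o\|.\tag{7}$$

*Proof.* Every step, accepted or not, satisfies
$$h(x^{k+1})+\tfrac12\|v^{k+1}\|^2\le h(x^k)+\tfrac12\|v^k\|^2.$$
Since $h(0)=0$ and $h\ge\ell_0$, we get $\|v^k\|^2\le2\|x^k\|$, and hence $\|v^k\|\le2k$. Thus all steps are $O(T)$ and all iterates are $O(T^2)$.

*Slopes.* Let $H=h-\frac\mu2\|\cdot\|^2-\ell_j\ge0$. Every nonzero slope $g$ of $H$ satisfies
$$\|g\|\ge\eta,\qquad\langle g,d_j\rangle\le-\eta\|g\|/4.\tag{8}$$
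Indeed, for an earlier floor we have $g=d_j-d_i$. Then $\eta\le\|g\|\le\sqrt2(j-i)\eta$ and $\langle g,d_j\rangle=-(j-i)\eta(1-j\eta-\eta)$. For a wall we have $g=G+d_j$. Then W3 gives $\langle G,d_j\rangle\le(O(\varepsilon)-\eta/3)\|G\|$ and $\|d_j\|\le1=O(\varepsilon\|G\|)$.

*Motion between walls.* Let $k_j$ be the iteration at which $\ell_j$ was added, with $k_0=0$. We prove by induction on $j$ that
$$H(x^{k_j})=O(\varepsilon^2T^2).\tag{9}$$
This is clear for $j=0$. Assume it for $j$, and let $\beta_k'$ be $0$ at restarts and $\beta_k$ otherwise. For $k>k_j$, and until the next wall, write $v^k=b_kd_j+\delta^k$, where $b_{k+1}=\beta_k'b_k+1$, $b_{k_j}=0$, and $\delta^{k_j}=0$. Then
$$\delta^{k+1}=\beta_k'\delta^k-g^{k+1}-\mu x^{k+1},\qquad g^{k+1}\in\partial H(x^{k+1}).$$
Convexity and (8) give
$$H(x^{k+1})-H(x^k)\le\langle g^{k+1},\delta^{k+1}\rangle\le\tfrac12\|\delta^k\|^2-\tfrac12\|\delta^{k+1}\|^2+\mu\|x^{k+1}\|\|\delta^{k+1}\|.$$
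So $(2H(x^k)+\|\delta^k\|^2)^{1/2}$ grows by at most $2\mu\|x^{k+1}\|=O(\varepsilon^{30})$ per step. Therefore
$$H(x^k)=O(\varepsilon^2T^2),\qquad v^k=b_kd_j+O(\varepsilon T).\tag{10}$$
By (5), $b_k\in[(k-k')/5,\,k-k']$ in the stage that starts at $k'$. This bounds $\|V\|$. Together with W2, it also shows that every accepted step so far has the form
$$b\,e_0+O(\eta T),\qquad0\le b\le2T.\tag{11}$$

Both $x^K$ and $o$ have the form $x^{k'}+\sigma d_j+O(\varepsilon T^2)$ with $\sigma\ge T^2/10$. At these points, by (8) and (10), a piece of $H$ with slope $g\ne0$ is at most
$$O(\varepsilon^2T^2)-\|g\|\big(\eta/40-O(\varepsilon)\big)T^2<0.$$
Hence $H(x^K)=H(o)=0$.

*Proof of (6).* The last $\lfloor T/2\rfloor$ steps have $b\ge T/10$, and $K=O(T)$. Summing (11) gives
$$o-x^{K-i}=\sigma e_0+O(\eta(i+1)T),\qquad\sigma=\Omega((i+1)T).$$
The map $\operatorname{prox}_h$ moves an iterate by $O(\varepsilon T)$. A rejected iterate lies within $O(T)$ of some $x^{K-i}$ with $i\ge T$. Thus every contact point satisfies
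$$o-p=\|o-p\|(e_0+O(\eta)).\tag{12}$$
Since $H(o)=0$, we have $h(p)\ge h(o)+\langle\mu o-d_j,p-o\rangle$, and (6) follows.

*Proof of (7).* By (10), $\hat V=d_j/\|d_j\|+O(\varepsilon)$. By (8), every slope of $h$ therefore has inner product at most $-0.9$ with $\hat V$. The slopes are orthogonal to $E_{j+1}$, so $h(x)-h(o)\le(\mu\|x\|-0.81)\|x-o\|$.

*The induction step.* Suppose that a wall $W$ is inserted and causes a restart. Put
$$Q=\max(h,W)-\tfrac\mu2\|\cdot\|^2+\langle d_{j+1},\cdot\rangle,\qquad Q_0=\ell_j(o)+\langle d_{j+1},o\rangle.$$
The next function $H$ is $Q$ minus the least value of $Q$ at a contact point. At the old contact points, (12) gives $Q(p)\ge Q_0-\eta\langle e_0,p-o\rangle\ge Q_0$. At $x^K$ and at the new contact points, W2 and $H(x^K)=H(o)=0$ give $Q=Q_0+O(\varepsilon^2T^2)$. The restart is made from one of the latter points, which proves (9) for $j+1$. This bound does not use the constant in (9) for $j$, so the constants do not grow with $j$. □

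*Lemma 3:* If a stage starts at some $N\ge MT$, then alternative a) holds.

*Proof.* We have $N\le(M+2)T$. Let $\ell_j$ be the last floor, and put $x^\star=x^N+MT^2d_j$. By (8)–(10), $H(x^\star)\le H(x^N)=O(\varepsilon^2T^2)$. Thus
$$h(x^\star)=\ell_j(x^N)-MT^2+O(\eta T^2).$$
By (11), each contact point satisfies $x^N-p=\sigma e_0+O(\eta T^2)$ with $0\le\sigma\le2TN$. Hence
$$h(p)\ge\ell_j(p)\ge h(x^\star)+0.9MT^2,\qquad\|p-x^\star\|\le4MT^2.$$
We may therefore replace $h$ by its maximum with $h(x^\star)+\|x-x^\star\|^2/(20MT^2)$, without changing the run.

The envelope $f$ now has the unique minimizer $x^\star$ and quadratic growth with constant $1+10MT^2$. Since $\operatorname{prox}_h(x^N)$ is a contact point, $f(x^N)-f^\star\ge0.9MT^2$. Finally, $h(0)=0$ and $h\ge\ell_0$ give $f(0)-f^\star\le\|x^\star\|\le4MT^2$. □

### C. Bends

Next, we describe windows that can be reproduced on a wall. Their gradients are almost orthogonal to the motion.

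*Definition 5:* An *$\varepsilon$-bend* for iteration $k$ consists of an integer $q\in\{m+2,m+3\}$, a maximum $B$ of $2q+1$ affine functions on $\mathbf R^3$, and points $p_{-1},\dots,p_q$. The steps $u_i=p_i-p_{i-1}$ satisfy $\|u_0\|=1$ and
$$p_i=\operatorname{prox}_B(p_{i-1}+\beta_{k-q+i}u_{i-1}),\qquad1\le i\le q.\tag{13}$$
There are also a unit vector $\nu$ and a piece of $B$, with slope $G_0$, that is active at $p_0$, such that every slope $G$ satisfies:

- **B1:** $\theta_k/\varepsilon\le\|G\|\le\varepsilon$ and $\langle G,\nu\rangle\ge\|G\|/2$.
- **B2:** $|\langle G,u_i\rangle|\le\varepsilon\|G\|$ for $0\le i\le q$.
- **B3:** $\langle G-G_0,u_0+\tau G_0\rangle\ge0$ for $0\le\tau\le\sqrt\varepsilon/\|G_0\|$.

The bend *triggers* if the test holds at iteration $k$ for $f=\operatorname{env}B$ and the unrestarted iterates $x^{k+1-q+i}=p_i$.

The next lemma is the only place where we use that the test is semialgebraic.

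*Lemma 4:* If $P$ is large enough, then triggering $\varepsilon$-bends exist either for every $k\ge T$ or for no $k\ge T$.

*Proof.* The relation $\theta_{k-1}=\theta_k/\sqrt{1-\theta_k}$ expresses the coefficients in (13) in terms of $\theta=\theta_k$. The existence of a triggering bend is thus a first-order formula over the reals in $(\varepsilon,\theta)$. By the Tarski–Seidenberg theorem [6], its truth is determined by the signs of finitely many nonzero polynomials.

Each polynomial has the form $\theta^i(A_0(\varepsilon)+\theta A_1(\varepsilon,\theta))$ with $A_0\not\equiv0$. For small $\varepsilon$, $|A_0(\varepsilon)|$ exceeds a fixed power of $\varepsilon$, while $A_1$ is bounded. So, for large $P$, all signs are independent of $\theta\in(0,2\varepsilon^P]$. This interval contains $\theta_k$ for all $k\ge T$. □

*Lemma 5:* Let $\mu=0$, and suppose that a triggering $\varepsilon$-bend exists for iteration $k=k'+2T$. Then $K$ and the wall in step 2 can be chosen so that the test holds no later than iteration $k$.

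*Proof.* We extend the bend backwards, with constant gradient, until it is entered uphill. Let $s=\lceil10q\varepsilon/\|G_0\|\rceil$ and $K=k+1-q-s$. By B1,
$$10q\le s=O(\varepsilon^2T),\qquad10q\varepsilon\le s\|G_0\|\le11q\varepsilon.$$
In particular $K\ge k'+T$. For $-s<i\le0$, define
$$u_{i-1}=(u_i+G_0)/\beta_{k-q+i},\qquad p_{i-1}=p_i-u_i.$$
The product of these $\beta$'s is $1+O(\varepsilon^2)$. Hence, for $0\le i\le s$,
$$u_{-i}=a_i(u_0+\tau_iG_0),\qquad a_i=1+O(\varepsilon^2),\quad\tau_i=(1+O(\varepsilon^2))\,i.$$
Put $\bar o=p_{-s}+u_{-s}/2$. For $1\le l\le s$, summation gives
$$p_{l-s}-\bar o=\alpha_lu_0+\alpha_l'G_0,\qquad\frac{\alpha_l}{l},\ \frac{\alpha_l'}{ls}\in[0.4,1.1].\tag{14}$$
Here we used $\sum_{i=s-l}^{s-1}i-s/2\ge l(s-2)/2$ and $s\ge20$.

The points $\bar o,p_{-s},\dots,p_0$ thus have the form $p_0-\alpha(u_0+\tau G_0)$ with $\alpha\ge0$ and $0\le\tau\le3s$. By B3, the piece with slope $G_0$ is active at all of them. So (13) holds for $-s<i\le q$. All steps are $u_0+O(\varepsilon)$. Also, B2 and B3 give
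$$\langle G,u_{-s}\rangle\ge\langle G_0,u_{-s}\rangle\ge0\quad\text{for every slope }G.\tag{15}$$

We claim that
$$0\le B(p)-B(\bar o)\le O(\varepsilon^2)\tag{16}$$
when $p$ is $p_i$ or $\operatorname{prox}_B(p_i)$ with $i>-s$. By (14),
$$l\varepsilon\|G_0\|\le\langle G_0,p_{l-s}-\bar o\rangle\le O(\varepsilon^2).$$
Each of the last $q$ steps lowers $\langle G_0,\cdot\rangle$ by at most $\varepsilon\|G_0\|$, and so does one application of $\operatorname{prox}_B$. Since $s\ge q+1$, the lower bound in (16) follows. Each of the last $q$ steps raises $B$ by at most $\varepsilon^2$, and $\operatorname{prox}_B$ does not raise it. This gives the upper bound.

Map $\mathbf R^3$ onto $o+\mathbf RV+E_{j+1}$ by a similarity that takes the point $p_{-s}$ to $x^K$ and the step $u_{-s}$ to $V$. Its ratio $\varrho$ lies in $[T/7,4T]$. Let $W$ be the transported function $\varrho^2B$, extended to be constant in the orthogonal directions and shifted so that $W(o)=h(o)$.

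By (6) and (15), $W(p)\le W(o)\le h(p)$ at the old contact points, which is W1. Condition W2 follows from (7), (16), and $s=O(\varepsilon^2T)$. Condition W3 follows from B1 and B2, with $\nu_{j+1}$ the normalized projection of the image of $\nu$ onto $E_{j+1}$.

If no restart occurs earlier, then $D_k$ equals $\varrho^2$ times the data of the bend. The test therefore holds at iteration $k$. □

### D. The helix

If no bend triggers, we lead the iterates into a trajectory that consists of bends only.

*Lemma 6:* Let $\mu=\varepsilon^{30}/T^2$ and $K=k'+T$, and suppose that no triggering $\varepsilon$-bend exists for any $k\ge T$. Then in step 2 there is a wall with $m+4$ steps such that, if it is passed without restart, alternative b) holds.

*Proof.* Let
$$\gamma=\varepsilon^3,\quad\omega=\varepsilon^{-5}/T,\quad\lambda=\omega^2,\quad r=\gamma\|V\|/\omega,\quad K_1=\varepsilon^{-4}K,\quad R=10TK_1.$$
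Then $\lambda r\in[\varepsilon^{-2}/6,\,3\varepsilon^{-2}]$, $\mu R=O(\varepsilon^{26})$, and $\omega,\lambda K_1\le\varepsilon^5$.

Take an orthonormal basis $e_1,e'$ of $E_{j+1}$, and put
$$e_2=\gamma\hat V+\sqrt{1-\gamma^2}\,e',\qquad e_3=\sqrt{1-\gamma^2}\,\hat V-\gamma e'.$$
We use a complex planar coordinate and a real axial coordinate,
$$\zeta(x)=r+\langle e_1,x-x^K\rangle+\mathrm i\langle e_2,x-x^K\rangle,\qquad w(x)=\langle e_3,x-x^K\rangle.$$
Let $\psi'(\rho)=(\lambda-\mu)\min(\rho,2r)$ for $\rho\ge0$, and let $x_c=x^K-re_1+Re_3$. Define the $\mu$-strongly convex function
$$S(x)=\psi(|\zeta(x)|)+\tfrac\mu2\|x-x_c\|^2\quad\text{if }w(x)\le\bar w,$$
with $S(x)=\infty$ otherwise. The bound $\bar w$ is chosen below, and the additive constant in $\psi$ is chosen so that $S(o)=h(o)$.

We first study the unrestarted iteration on $\operatorname{env}S$ from $(x^{K-1},x^K)$. It stays in $x^K+\operatorname{span}(e_1,e_2,e_3)$ and separates into planar and axial parts. Let $\Delta$ denote the backward difference, and put $\Pi_k=\prod_{i=K}^{k-1}\beta_i$. By (4), $\Pi_{K_1}$ is both $\Omega(\varepsilon^{12})$ and $O(\varepsilon^{12})$.

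*Axial motion.* Without the constraint, $\Delta w_{k+1}=\beta_k\Delta w_k+\mu(R-w_{k+1})$. For $K\le k\le K_1$, induction gives $0\le w_k\le4TK_1$ and
$$0\le\Delta w_k-\Pi_k\Delta w_K\le\mu R(k-K)=O(\varepsilon^{22}T).$$
Hence
$$\Delta w_k=(1+O(\varepsilon^6))\Pi_k\|V\|,\qquad K\le k\le K_1.\tag{17}$$
Set $\bar w=w_{K_1}$. Since $\bar w<R$, the constrained iteration has $w_k=\bar w$ for all $k\ge K_1$.

*Planar motion.* Consider the recurrence
$$(1+\lambda)\zeta_{k+1}=(1+\beta_k)\zeta_k-\beta_k\zeta_{k-1},\qquad\zeta_K=r,\quad\zeta_{K-1}=r(1-\mathrm i\omega).$$
It describes the iteration provided that its solution satisfies $|\zeta_k|\le2r$. The ratio $\chi_k=\zeta_k/\zeta_{k-1}$ evolves by
$$\chi\mapsto(1+\beta_k-\beta_k/\chi)/(1+\lambda).$$
This map is an isometry of the upper half-plane with the hyperbolic metric $|d\chi|/\operatorname{Im}\chi$. It fixes $\varphi(\beta_k)$, where
$$\varphi(\beta)=\frac{1+\beta+\mathrm i\sqrt{4\beta\lambda-(1-\beta)^2}}{2(1+\lambda)}.$$
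Also $\chi_K=\varphi(1)$.

On $[\beta_K,1]$ we have $1-\beta\le4\varepsilon^5\omega$, so $\operatorname{Im}\varphi\ge\omega/2$ and $|\varphi'|\le1$. The curve $\varphi([\beta_K,1])$ therefore has hyperbolic length at most $8\varepsilon^5$. Since $\beta_k$ is monotone, the triangle inequality keeps $\chi_k$ within distance $16\varepsilon^5$ of $\varphi(\beta_k)$, and hence within $24\varepsilon^5$ of $\varphi(1)$. Thus $\chi_k=1+\mathrm i\omega(1+O(\varepsilon^5))$ for all $k\ge K$.

Each step multiplies $\operatorname{Im}(\zeta_k\bar\zeta_{k-1})=|\zeta_{k-1}|^2\operatorname{Im}\chi_k$ by exactly $\beta_k/(1+\lambda)$. We conclude that
$$\Delta\zeta_k=\mathrm i\omega\zeta_k(1+O(\varepsilon^5)),\qquad|\zeta_k|^2=(1+O(\varepsilon^5))\,r^2\,\Pi_k(1+\lambda)^{K-k}.\tag{18}$$
In particular $|\zeta_k|\le2r$. Comparison with (17) gives
$$|\Delta\zeta_k|\ge\tfrac\gamma2\|v^k\|\quad(k\ge K),\qquad|\Delta\zeta_k|=\Omega(\varepsilon^9T)\quad(K\le k\le K_1).\tag{19}$$

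*Compatibility with $h$.* Suppose that $w(x)\le\bar w$, $\|x\|\le\varepsilon^{-5}T^2$, and $|\zeta(x)-\zeta(o)|=O(\gamma\|x-o\|)$. Since $\psi'\le2\lambda r$, we then have
$$S(x)-h(o)=O(\varepsilon\|x-o\|).\tag{20}$$
The old contact points meet these conditions, because $p-o\in U_j$ and $\langle V,p-o\rangle\le0$. By (6), $S\le h$ at those points.

Now let $x$ be $x^k$ or $\operatorname{prox}_S(x^k)$ with $k>K$. These two points differ by $O(\varepsilon^{-2})$. With $l=\min(k-K,T)$, (17) and (18) give
$$w(x)-w(o)=\Omega(lT),\qquad\zeta(x)-\zeta(o)=O(\gamma lT),\qquad x=O(\varepsilon^{-4}T^2).$$
So both (7) and (20) apply, and $S\ge h$ at all new contact points.

*The wall.* Consider the new contact points $p$ of the first $m+4$ steps. Each arises from a proximal step, which supplies a subgradient $G_p\in\partial S(p)$. Let $W$ be the maximum of the functions
$$S(p)+\langle G_p,x-p\rangle+\tfrac\mu2\|x-p\|^2.$$
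Then $W\le S$, and $W$ has the same values and proximal steps as $S$ at these points. This gives W1 and, with (20), W2. The slopes are $G_p-\mu p=\lambda r(e_1+O(\varepsilon))$, so W3 holds with $\nu_{j+1}=e_1$.

Suppose that this wall is passed without restart. Replace $\max(h,W)$ by $\max(h,S)$, and let $f$ be its envelope. By Lemma 1, the past is unchanged, and the algorithm follows the iteration for $S$ until the test holds.

*Every later window is a bend.* Let $k\ge K+m+4$. Choose $q\in\{m+2,m+3\}$ so that $a=k+1-q$ differs from $K_1+1$. Let $B$ be the maximum of the following $2q+1$ supporting affine functions of $S$:

- the one at $x^i$ with slope $y^{i-1}-x^i$, for $a\le i\le k+1$;
- the one at $\operatorname{prox}_S(x^i)$ with slope $x^i-\operatorname{prox}_S(x^i)$, for $a<i\le k+1$.

Let $G_0$ be the slope at $x^a$. The functions $\operatorname{env}B$ and $f$ have the same values and gradients on the window. We verify B1–B3 for $p_i=x^{a+i}$, after lengths are divided by $\|v^a\|$.

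A slope $G$ with index $i$ has planar part $G_\zeta=\lambda\zeta_i$ or $\lambda\zeta_i/(1+\lambda)$. By (18) and (19),
$$|G_\zeta|=(1+O(\varepsilon^5))\,\omega|\Delta\zeta_a|\ge\frac{\|v^a\|}{3\varepsilon^2T}\ge\frac{\theta_k}\varepsilon\|v^a\|.\tag{21}$$
Its axial part $G_w$ lies in $[-\mu R,0]$ if $i\le K_1$. It is zero if $i>K_1$, with one exception: the slope $y^{K_1}-x^{K_1+1}$ has $G_w=\beta_{K_1}\Delta w_{K_1}>0$. By (19), every other slope satisfies $|G_w|\le\varepsilon^2|G_\zeta|$. If the exceptional slope is present, then its axial part and all axial steps of the bend are $O(\varepsilon^{12}T)=O(\varepsilon^3\|v^a\|)$.

Hence B1 holds, with $\nu$ the normalized sum of $e_3$ and the planar unit vector $\zeta_a/|\zeta_a|$. By (18), the planar contribution to the inner product of $G$ with any step of the bend is $O(\varepsilon^5\|G\|\|v^a\|)$. The axial contribution is $O(\varepsilon^2\|G\|\|v^a\|)$. This proves B2.

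For B3, let $i>a$ and $0\le\tau\|G_0\|\le\eta\|v^a\|$. The planar part of $G-G_0$ is $\lambda(i-a)\Delta\zeta_a(1+O(\varepsilon^5))$. Its inner product with $\Delta\zeta_a+\tau\lambda\zeta_a$ is at least
$$\lambda(i-a)|\Delta\zeta_a|\big(|\Delta\zeta_a|-O(\varepsilon^5\|v^a\|)\big),$$
which is positive by (19). The axial contribution vanishes if $a>K_1+1$. If $a\le K_1$, it equals
$$\big(G_w+\mu(R-w_a)\big)\big(\Delta w_a-\tau\mu(R-w_a)\big).$$
The first factor is nonnegative, because $G$ is a subgradient of $S$ at a point with $w\ge w_a$. The second is positive, because $\Delta w_a=\Omega(\varepsilon^{12}T)$, while (21) gives $\tau\le T$. This proves B3.

By assumption, none of these bends triggers. So the test never holds again.

*The rate.* The iterates converge to the minimizer $x^\star$ of $S$, which has $\zeta=0$ and $w=\bar w$. Since $h\le S$ along them, $x^\star$ also minimizes $\max(h,S)$, and $f^\star=S(x^\star)$. By (4) and (18), for $k>K$,
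$$f(x^k)-f^\star\ge\frac{\lambda|\zeta_k|^2}{2(1+\lambda)}\ge\Omega(\varepsilon^6T^2)\,(T/k)^3e^{-\lambda k}.$$
As in Lemma 3, $f(0)-f^\star\le\|x^\star\|=O(\varepsilon^{-4}T^2)$. Finally, $f$ is $\mu/2$-strongly convex. This is alternative b). □

### E. Proof of Proposition 1

Apply Lemma 4. If triggering bends exist for every $k\ge T$, run the construction with $\mu=0$ and the walls of Lemma 5. Every stage ends with a restart, so Lemma 3 gives a).

Otherwise, run it with $\mu=\varepsilon^{30}/T^2$ and the walls of Lemma 6. If some wall is passed without restart, then b) holds. If none is, Lemma 3 gives a). □

*Remark 4:* In [13], a restart also resets the parameter sequence. A stage that starts at $k'$ then uses $\theta_{k-k'}$ and $\beta_{k-k'}$. The implication (5) remains true, and the walls and the helix still use only parameters of index at least $T$. The proofs above therefore apply with these indices, and Theorems 1 and 2 hold for that variant as well.

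## IV. Examples

### A. The standard tests

In our setting, the three tests in [7] are

- **T1:** $f(x^{k+1})>f(x^k)$,
- **T2:** $\langle\nabla f(y^k),x^{k+1}-x^k\rangle>0$,
- **T3:** $\langle\nabla f(y^{k-1}),x^{k+1}-\frac12(x^k+y^{k-1})\rangle>0$.

They are local with memory one, and so is the speed test $\|x^{k+1}-x^k\|<\|x^k-x^{k-1}\|$.

For $k\ge T$, take the linear function $B(x)=\langle G,x\rangle$ with $\|G\|=\theta_k/\varepsilon\le\varepsilon^2$ and $\langle G,u_0\rangle=\varepsilon\|G\|/2$. Then $u_i=u_0+O(\varepsilon^2)$, so this is an $\varepsilon$-bend. It satisfies
$$\langle G,u_q-G/2\rangle>0,\qquad\|u_{q-1}\|\ge\|u_q+G\|>\|u_q\|,$$
and hence triggers all four tests.

The first case in Section III-E therefore applies for every $M$. Taking $T=M^{P^2}$ in (3) shows that each of these tests violates (2) by a power of $N$. In particular, the constant in [7, Theorem 1] is not bounded by any fixed multiple of $\|x^0-x^\star\|^2$ for T1, T2, or T3.

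### B. A test that knows the optimal value

A local test sees only differences of function values. This restriction cannot be removed. Restart schemes that use $f^\star$ are well known [14], and the following one needs no memory of earlier restarts.

*Proposition 2:* Let $f$ be 1-smooth with a minimizer. Run Algorithm 1 with the test $\|x^k-x^{k-1}\|^2>\frac14(f(x^k)-f^\star)$. Then (2) holds with $C_0=2900$. If $f$ has quadratic growth with constant $\kappa$, then also
$$f(x^k)-f^\star\le(8/9)^{\lfloor k/\lceil5\sqrt\kappa\rceil\rfloor}\big(f(x^0)-f^\star\big).$$

*Proof.* Let $F_k=f(x^k)-f^\star$ and $R_k=\|x^k-x^\star\|$. Let $\beta_k'$ be the momentum actually used, and put $\mathcal E_k=F_k+\frac12\|\beta_k'v^k\|^2$. By [5, Lemma 2.3], every $x$ satisfies
$$f(x^{k+1})+\tfrac12\|x^{k+1}-x\|^2\le f(x)+\tfrac12\|y^k-x\|^2.$$
The choice $x=x^k$ gives $F_{k+1}+\frac12\|v^{k+1}\|^2\le\mathcal E_k$. Hence $\mathcal E_k$ is nonincreasing, and $\mathcal E_k\le\frac89\mathcal E_{k-1}$ at a restart. The test also ensures that $F_k\ge\frac89\mathcal E_k$.

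Next take $x=x^\star$, and use
$$\|y^k-x^\star\|^2=R_k^2+\beta_k'(R_k^2-R_{k-1}^2)+\beta_k'(1+\beta_k')\|v^k\|^2.$$
With $A_k=\frac12(R_{k-1}^2-R_k^2)-\frac14F_k$, this gives $A_{k+1}\ge\beta_k'A_k+\frac23\mathcal E_{k+1}$. Since $\beta_0'=0$, we have $A_k\ge0$ for $k\ge1$, so $R_k$ is nonincreasing.

Suppose that no restart occurs strictly between $k$ and $k+l$. Then (5) gives $A_{k+i}\ge\frac2{15}\,i\,\mathcal E_{k+l}$ for $1\le i\le l$. Summation yields
$$\mathcal E_{k+l}\le8R_k^2/l^2.\tag{22}$$

Cut $[0,k]$ at the restarts into intervals of lengths $l_0,l_1,\dots$, counted from the end. By (22), $l_i^2\mathcal E_k\le8(8/9)^{i-1}R_0^2$. Summing square roots gives $k^2\mathcal E_k\le8\cdot19^2R_0^2$, which proves (2).

Under quadratic growth, choose $x^\star$ nearest to $x^k$, so that $R_k^2\le2\kappa\mathcal E_k$, and let $l=\lceil5\sqrt\kappa\rceil$. Either a restart occurs strictly between $k$ and $k+l$, or (22) applies. In both cases $\mathcal E_{k+l}\le\frac89\mathcal E_k$. □

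## V. Conclusions

We have shown that a local restart test that keeps a dimension-free $O(1/k^2)$ rate cannot improve the order of the worst-case linear rate of the gradient method. We have also shown that no local test attains the accelerated complexity under quadratic growth. These are worst-case statements with large constants, and they do not conflict with the good behavior observed in [7], [13]. They show that a restart rule with both guarantees must lie outside Definition 3, as the rule that uses the optimal value does. Randomized tests and tests with growing memory are not covered.
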